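# Hub formation in Restricted Boltzmann machines with Gaussian weights in the teacher–student setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional theories of restricted Boltzmann machine (RBM) learning expand the partition function in small weights. Under a Gaussian prior, however, the cost of a weight of order $\sqrt N$ is comparable to the free entropy. We ask whether the student ever pays this cost and turns one of its $N$ visible units into a *hub*. We prove that a student with one hidden unit never does, and that larger students do in three regimes. At low inference temperature, a single hub takes almost all the squared norm of the weights and freezes the hidden layer. We compute the free entropy of this phase and show that it makes the critical load diverge logarithmically, with an explicit constant that depends on the number of hidden units. At every inference temperature below one, including the teacher's own if it lies in that range, wide students form hubs at large load. Finally, on suitable correlated data, hubs form at every inference temperature and improve generalization. The proofs do not use the replica method.

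## 1. Introduction

An RBM (Smolensky, 1986; Hinton, 2002) couples $N$ binary visible units $\sigma$ to $P$ binary hidden units $\tau$ through patterns $\xi^1,\dots,\xi^P\in\mathbb R^N$. At inverse temperature $\beta$, it generates data from

$$P_\beta(\sigma|\xi)\propto\prod_{\mu=1}^P\cosh\Big(\frac{\beta}{\sqrt N}\,\xi^\mu\cdot\sigma\Big).$$

In the teacher–student setting, one RBM produces $M=\alpha N$ examples and another draws its patterns from the posterior. Huang (2017) studied one hidden unit. Barra, Genovese, Sollich, and Tantari (2017) conjectured that the performance on uncorrelated patterns does not depend on the number of hidden units, and Hou, Wong, and Huang (2019) analyzed two hidden units with binary patterns. Thériault, Tosello, and Tantari (2025) extended the replica calculation to any finite number of hidden units, to correlated teachers and to Gaussian students. For uncorrelated teachers, their Gaussian equations are again independent of $P$.

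Calculations with several hidden units rest on the following approximation of the RBM partition function:

$$\mathbb E_\tau\prod_i\cosh\Big(\frac\beta{\sqrt N}\sum_\mu\xi_i^\mu\tau_\mu\Big)\approx\mathbb E_\tau\exp\Big(\frac{\beta^2}{2N}\Big|\sum_\mu\xi^\mu\tau_\mu\Big|^2\Big).\tag{1}$$

Xu, Krzakala, and Zdeborová (2025) build a rigorous analysis of likelihood maximization on the same effective objective. Eq. (1) is always valid for binary patterns. For real patterns, a bound on the normalized Frobenius norm, as assumed in Theorem 1 of Xu et al., is not enough. A single weight $x\sqrt N$ gives $\cosh(\beta x)$ on the left and $e^{\beta^2x^2/2}$ on the right. The Gaussian prior penalizes that weight only by $e^{-Nx^2/2}$, which the likelihood of $\alpha N$ examples could offset.

In this work, we ask whether it does. To our knowledge, the question has not been studied. Localized weights are familiar in RBMs trained on data with local structure (Harsh, Tubiana, Cocco, & Monasson, 2020), but here the data single out no visible unit. A mathematical relative is the localization transition in the large deviations of sub-Gaussian matrices (Augeri, Guionnet, & Husson, 2021).

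Section 2 defines the model. In Section 3.1, we rule out hubs for one hidden unit. In Section 3.2, we solve the low-temperature limit, where the performance turns out to depend on the number of hidden units. Section 3.3 treats wide students, and Section 3.4 treats correlated teachers. The proofs are in the Appendices.

## 2. Model

Let $W=\beta\xi/\sqrt N$ be the $N\times P$ weight matrix, with rows $w_i$ and columns $W^\mu$. The standard Gaussian prior on $\xi$ is the law $\Pi$ under which the entries of $W$ are i.i.d. $\mathcal N(0,\beta^2/N)$. Relative to the uniform distribution on $\{\pm1\}^N$, the student has density

$$p_W(\sigma)=\frac{\prod_\mu\cosh(W^\mu\cdot\sigma)}{Z(W)},\qquad Z(W)=\mathbb E_\tau\prod_i\cosh(w_i\cdot\tau),\tag{2}$$

where $\mathbb E_\tau$ is the uniform average. The teacher has $P^*$ hidden units and weights $W^*=\beta^*\xi^*/\sqrt N$ satisfying

$$W^{*T}W^*\to\beta^{*2}\mathcal Q,\qquad\max_i|w_i^*|\to0.$$

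This holds almost surely when the rows of $\xi^*$ are i.i.d., centered and have covariance $\mathcal Q$, as in Thériault et al. (2025). We condition on the teacher.

Write $\hat{\mathbb E}$ for the average over the $M$ examples and $\mathbb E_*$ for the expectation under the teacher. The training and test log-likelihoods are

$$\ell(W)=\hat{\mathbb E}\log p_W(\sigma),\qquad\mathcal L(W)=\mathbb E_*\log p_W(\sigma).$$

We measure performance by $\mathcal L$. It vanishes for a student that generates uniform noise, and $\mathcal L(W^*)-\mathcal L(W)$ is the Kullback–Leibler (KL) divergence from teacher to student. The posterior probability of a set $\mathcal A$ is $\mathcal Z(\mathcal A)/\mathcal Z$, where

$$\mathcal Z(\mathcal A)=\int_{\mathcal A}e^{M\ell(W)}\,\Pi(dW),\qquad\mathcal Z=\mathcal Z(\mathbb R^{N\times P}).$$

The free entropy is $f_N=N^{-1}\log\mathcal Z$.

The limit $N\to\infty$ is always taken first, and "w.h.p." means with probability tending to one over the data. A property holds *typically* if, w.h.p., the posterior probability of its failure is exponentially small in $N$.

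Eq. (1) is accurate, for bounded $W$ and small $\delta$, on the delocalized set

$$\mathcal D_\delta=\{W:\max_i|w_i|\le\delta\}.$$

We say that the student *forms a hub* if, for some $\delta>0$ independent of $N$, typically $W\notin\mathcal D_\delta$.

## 3. Results and discussion

### 3.1. One hidden unit

**Theorem 1.** *Let $P=1$. For every teacher and all $\alpha,\beta,\delta>0$, typically $W\in\mathcal D_\delta$.*

A hub biases the hidden unit by a sign that is almost independent of the rest of the example, and averaging over this sign removes its effect (Appendix B). With several hidden units, the same sign correlates them with each other. This effect survives the average.

### 3.2. Low inference temperature

#### 3.2.1. Free entropy and structure of the hub

**Theorem 2.** *Fix $P\ge2$, the teacher, $\alpha>0$ and $\varepsilon>0$. The following hold for all sufficiently large $\beta$.*

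*(a) W.h.p., $f_N$ is within $\varepsilon$ of*

$$f_{\rm hub}=-\frac{P+1}2\log\beta-\frac12\log(P\alpha)+\frac{P+1}4+\frac{P-1}4\log\frac P{2(P-1)}.\tag{3}$$

*In contrast, $N^{-1}\log\mathcal Z(\mathcal D_\delta)\le-P\log\beta+C$ for $\delta\le P^{-1/2}$, with $C$ independent of $\beta$.*

*(b) Typically, there is a visible unit $i$ such that*

$$\Big|\frac{(\xi_i^\mu)^2}N-\frac{P-1}{2P}\Big|\le\varepsilon\ \text{ for every }\mu,\qquad\frac1N\sum_{j\ne i}|\xi_j|^2\le\varepsilon.$$

*(c) Typically, $\mathcal L(W)\le\varepsilon$.*

The mechanism is entropic. The prior favors columns of norm $\beta$. Without a hub, the likelihood confines each column to norm $O(1)$, at a cost of $\log\beta$ per column. A hub with weights of order $\beta$ forces the hidden units to copy its sign. The data then constrain only one signed sum of the columns. The other $P-1$ directions can grow to norm $\sqrt\beta$ before they overcome the hub, and each costs only $\frac12\log\beta$.

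This is an instance of the preference of broad priors for models with fewer constrained parameters (Lindley, 1957; Bartlett, 1957), and of the role of degenerate parameters in Bayesian learning (Watanabe, 2009). Breaking replica symmetry within Eq. (1) cannot recover it. Indeed, the bound $-P\log\beta+C$ also holds for the model defined by the right side of Eq. (1) (Appendix D).

#### 3.2.2. Critical load

For uncorrelated patterns, the test log-likelihood carried by each teacher unit is

$$D=\mathbb E\log\cosh(\beta^{*2}+\beta^*g)-\beta^{*2}/2>0,\qquad g\sim\mathcal N(0,1).$$

**Theorem 3.** *Let $\mathcal Q=I$, $P\ge1$ and $\alpha=a\log\beta$ with $a>0$ fixed. Set*

$$a_{\rm crit}=\frac{\min(P-1,P^*)}{2\min(P,P^*)\,D}.\tag{4}$$

*For every $\varepsilon>0$ and all sufficiently large $\beta$, typically*

$$|\mathcal L(W)|\le\varepsilon\ \text{ if }a<a_{\rm crit},\qquad|\mathcal L(W)-\min(P,P^*)D|\le\varepsilon\ \text{ if }a>a_{\rm crit}.$$

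*If the prior is restricted to $\mathcal D_\delta$ with $\delta\le P^{-1/2}$, the second conclusion holds for every $a>0$.*

Thus the performance jumps at a load $\alpha_{\rm crit}\sim a_{\rm crit}\log\beta$, and the logarithmic divergence is caused by hubs. Thériault et al. (2025) found that a low inference temperature can obstruct learning through a spin-glass phase. Theorem 3 exhibits a second obstruction, which acts at loads where the delocalized student learns.

Theorem 3 also shows that, for Gaussian students at low temperature, the performance is not independent of the number of hidden units. Even for $P=P^*$, we have $a_{\rm crit}=(P-1)/(2PD)$. With $0<a<1/(4D)$, a one-unit student learns its one-unit teacher almost perfectly, whereas a two-unit student does no better than uniform noise on its two-unit teacher.

### 3.3. Wide students

Hubs do not require a mismatch of temperatures. Define

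$$\Delta(\beta)=\max_y\Big[\log\cosh y-\frac{y^2}{2\beta^2}\Big].$$

This is the Curie–Weiss pressure, and it is positive exactly when $\beta>1$.

**Theorem 4.** *Fix the teacher, $\beta>1$ and $\varepsilon>0$, and let $f_0=\frac34-\frac14\log(\alpha\beta^4)$. For every sufficiently large $\alpha$, every $P\ge P_0(\alpha)$ and every sufficiently small $\delta$, w.h.p.*

$$\frac1N\log\mathcal Z(\mathcal D_\delta)\le P(f_0+\varepsilon),\qquad f_N\ge P\big(f_0+\Delta(\beta)-\varepsilon\big).$$

*In particular, wide students at large load form a hub for every $\beta>1$.*

A hub weight $y$ lowers the conditional variance of a spare hidden unit by the factor $\cosh^2y$. The other weights of that unit can then be $\cosh y$ times larger for the same likelihood. The entropy gain $\log\cosh y$ competes with the prior cost $y^2/(2\beta^2)$.

The theorem covers $\beta=\beta^*=1.2$ and $\beta=\beta^*=4$, two temperatures used for Gaussian students by Thériault et al. (2025). We make no claim about the particular widths and loads of their simulations.

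### 3.4. Correlated teachers

On structured data, a hub can also improve the fit.

**Theorem 5.** *Let $P=2$, $P^*\ge3$ and $\mathcal Q_{\mu\nu}=\delta_{\mu\nu}+c(1-\delta_{\mu\nu})$. For every sufficiently small $\beta^*>0$ and every $c$ sufficiently close to $1$, there are $\delta,\eta>0$ with the following property. For every $\beta>0$ and all sufficiently large $\alpha$, typically*

$$\mathcal L(W)\ge\sup_{\mathcal D_\delta}\mathcal L+\eta,$$

*so the student forms a hub. Moreover, $\sup\ell\ge\sup_{\mathcal D_\delta}\ell+\eta$ w.h.p.*

Here a hub with weights $(y,-y)$ makes the two hidden units inhibit each other. Their sum becomes a ternary variable with adjustable sparsity, which imitates the teacher's larger hidden layer better than two ordinary units can. The last assertion shows that likelihood maximization also leaves the domain of Eq. (1).

## 4. Conclusion

With Gaussian weights and more than one hidden unit, the posterior can concentrate where the quadratic expansion of the partition function is false. We proved this in three regimes. At low temperature, we also determined the structure of the hub, the free entropy and the critical load.

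We have not located the boundary of the hub phase at finite $\alpha$, $\beta$ and $P$. In particular, we do not know whether the condition $\beta>1$ in Theorem 4 is necessary for uncorrelated teachers. Our results concern equilibrium and global optima. How long a training algorithm takes to create a hub remains open.

## Appendix A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $g$ for a standard Gaussian vector. Constants $C$ may depend on the teacher, on $P$ and on a lower bound for $\alpha$, but not on $N$ or, unless stated, on $\beta$. Errors $o_N(1)$ and $o(N)$ refer to $N\to\infty$ with all else fixed. Inequalities involving the data hold w.h.p.

### A.1. The data

Given the teacher's hidden state $\tau^*$, we have $\sigma=m+\zeta$, where $m=\tanh(W^*\tau^*)$ entrywise. The entries of $\zeta$ are independent, centered and have variance $1-o_N(1)$. The law of $\tau^*$ is symmetric, with probabilities bounded below. Fix $B$ such that $|W^*\tau^*|\le B$. Hoeffding's lemma gives

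$$\mathbb E_*e^{v\cdot\sigma}\le\cosh(B|v|)\,e^{|v|^2/2}.\tag{A.1}$$

We use two standard facts, both valid for $\sigma$ and for $\zeta$.

**(F1)** The empirical and true covariance matrices differ in operator norm by at most $C(\alpha^{-1/2}+\alpha^{-1})$ (Vershynin, 2018, Section 4.7).

**(F2)** Let $\alpha\ge2$. Take $e^{o(N)}$ functions $F(\sigma,z)$ that are bounded by $K$ and $K$-Lipschitz in $z\in\mathbb R^P$. Uniformly over these functions and over $N\times P$ matrices $O$ with orthonormal columns,

$$|(\hat{\mathbb E}-\mathbb E_*)F(\sigma,O^T\sigma)|\le CK\sqrt{\alpha^{-1}\log\alpha}.$$

This follows from Hoeffding's inequality on an $\alpha^{-1/2}$-net of matrices $O$, which has at most $(C\alpha)^{PN}$ elements. Fact (F1) controls the discretization error.

Since $1\le Z\le e^{P\|W\|^2/2}$, we have $-P\|W\|^2/2\le\ell\le C\|W\|$. Hence, for any $K$, there is an $R$ independent of $N$ with $\mathcal Z(\|W\|>R)\le e^{-KN}$. We restrict to $\|W\|\le R$ whenever convenient.

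Jensen's inequality in $\tau$ and $\log\cosh x\ge x^2/2-x^4/12$ give $\log Z\ge\frac5{12}\|W\|^2$ on $\mathcal D_\delta$ for $\delta\le P^{-1/2}$. Therefore

$$\ell,\ \mathcal L\le C-\|W\|^2/4\qquad\text{on }\mathcal D_\delta.\tag{A.2}$$

### A.2. Separating the longest rows

Let $H$ index the longest rows of $W$. Choose $|H|\to\infty$ so slowly that $|H|\le\log\log N$ and $|H|\max_i|w_i^*|\to0$. Let $Y$ consist of these rows, and let $U$ be $W$ with these rows set to zero. The rows of $U$ have norm at most $R/\sqrt{|H|}\to0$.

There are $e^{o(N)}$ possible sets $H$. Write $\mathbb E_H$ for the uniform average over $\sigma_H$. By Hoeffding's inequality, for all $H$ simultaneously, the true and empirical laws of $(\sigma_H,\tau^*)$ are $1+o_N(1)$ times the product of the uniform law and the law of $\tau^*$. Moreover, uniformly over $H$ and over functions $\omega:\{\pm1\}^H\to\{\pm1\}$,

$$\big|\hat{\mathbb E}[\omega(\sigma_H)\,\sigma_{H^c}]\big|^2=1/\alpha+o_N(1).\tag{A.3}$$

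Indeed, the contribution of $m$ vanishes by the preceding product structure and the symmetry of $\tau^*$. Conditionally on $\sigma_H$ and $\tau^*$ in all examples, the contribution of $\zeta$ has independent sub-Gaussian coordinates of variance $(1-o_N(1))/M$. Bernstein's inequality and a union bound over the $e^{o(N)}$ pairs $(H,\omega)$ give Eq. (A.3).

Write $U=OA$, where $O$ has $P$ orthonormal columns supported outside $H$. Set $h=Y^T\sigma_H$, $z=O^T\sigma$ and

$$q_h(z)=\frac{\sum_\tau e^{\tau\cdot h+z\cdot A\tau}}{\sum_\tau e^{\tau\cdot h+|A\tau|^2/2}}=\sum_\tau\pi_h(\tau)\,e^{z\cdot A\tau-|A\tau|^2/2},\tag{A.4}$$

where $\pi_h(\tau)\propto e^{\tau\cdot h+|A\tau|^2/2}$. The expansion (1) is valid for $U$, so

$$\log p_W(\sigma)=\log p^H(\sigma_H)+\log q_h(z)+o_N(1),$$

where $p^H$ is the student's marginal density on $H$. We have $|\log p^H|\le\sqrt P|h|+PR^2/2$ and $\mathbb E_H|h|^2\le R^2$. Thus, uniformly in $W$,

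$$\ell=\mathbb E_H\log p^H+\hat{\mathbb E}\log q_h(z)+o_N(1),\qquad\mathcal L=\mathbb E_H\log p^H+\mathbb E_*\log q_h(z)+o_N(1).\tag{A.5}$$

The common first term is nonpositive by Jensen's inequality.

Define

$$\gamma(h)=\max_\tau\big(\tau\cdot h+\tfrac12|A\tau|^2\big)-\sum_\mu|h_\mu|,\qquad\Gamma=\mathbb E_H\gamma,\qquad s=\operatorname{sign}h.$$

**Lemma 1.** *For all $h$, $z$ and $\mu$,*

$$|Us|\le\sqrt{2\gamma},\qquad|U^\mu|\le\sqrt{2\gamma}+\sqrt{|h_\mu|},\tag{A.6}$$

$$|\log q_h(z)+\gamma|\le\sqrt{2\gamma}\,|z|+|z|^2/2+P\log2.\tag{A.7}$$

*Consequently, $\ell\le C-\Gamma/2$.*

*Proof.* Taking $\tau=s$ gives the first inequality. Flipping $s_\mu$ gives $|Us-2s_\mu U^\mu|^2\le2\gamma+4|h_\mu|$, and the second follows from the triangle inequality.

Up to an error $P\log2$, the quantity $\log q_h+\gamma$ equals $\max_\tau(\tau\cdot h-\sum_\mu|h_\mu|+z\cdot A\tau)$. The choice $\tau=s$ bounds this below by $-\sqrt{2\gamma}|z|$. For any $\tau$, with $r=|A\tau|$,

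$$\tau\cdot h-\sum_\mu|h_\mu|\le\min(0,\gamma-r^2/2)\le-\tfrac12(r-\sqrt{2\gamma})_+^2.$$

Adding $r|z|$ and maximizing over $r$ proves Eq. (A.7). The last claim follows from $\sqrt{2\gamma}|z|\le\gamma/2+|z|^2$, Eq. (A.5) and (F1). ∎

**Lemma 2.** *Given $K_0$ and $\varepsilon>0$, there is an $\alpha_1$, independent of $R$, such that for $\alpha\ge\alpha_1$ we have $|\ell-\mathcal L|\le\varepsilon$ uniformly on $\{\Gamma\le K_0,\ \|W\|\le R\}$.*

*Proof.* Both averages of $\gamma$ equal $\Gamma+o_N(1)$, so it suffices to treat $F=\log q_h+\gamma$. Let $\chi(\gamma,z)\in[0,1]$ be a Lipschitz cutoff, equal to one when $\gamma,|z|\le K$ and to zero when either exceeds $K+1$.

The function $F$ is convex in $z$. By Eq. (A.7), $\chi F$ is therefore bounded and Lipschitz in $z$, with constants depending only on $K$ and $P$. An $N^{-1}$-net of the parameters $(H,Y,A)$ has $e^{o(N)}$ elements. Hence (F2) applies to $\chi F$, and likewise to $\chi(1+|z|^2)$.

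By Eq. (A.7) and the Cauchy–Schwarz inequality, either average of $(1-\chi)|F|$ is at most $C(\sqrt{K_0\rho}+\rho)+o_N(1)$. Here $\rho$ is the same average of $(1-\chi)(1+|z|^2)$. The true value of $\rho$ tends to zero as $K\to\infty$, by Eq. (A.1) and Markov's inequality for $\gamma$. The empirical value differs from it by a quantity that vanishes as $\alpha\to\infty$, by (F1) and (F2). Choose $K$ first, and then $\alpha_1$. ∎

## Appendix B. Proof of Theorem 1

For $P=1$, let $W'$ be $W$ with its $i$-th entry set to zero. Then

$$p_W(\sigma)=p_{W'}(\sigma)\big[1+\sigma_i\tanh(w_i)\tanh(W'\cdot\sigma)\big].$$

Put $\mathcal Z_i=\int\prod_ap_{W'}(\sigma^a)\,\Pi(dW)$. Condition on the teacher's hidden states and on all data coordinates except $i$. The signs $\sigma_i^a$ are then independent with means $o_N(1)$. The conditional expectation of $\mathcal Z(|w_i|>\delta)$ is therefore at most $e^{-N\delta^2/(2\beta^2)+o(N)}\mathcal Z_i$.

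Restricting to $|w_i|\le1/N$ shows that $\mathcal Z\ge e^{-o(N)}\mathcal Z_i$. So the expected posterior probability of $|w_i|>\delta$ is exponentially small. A union bound over $i$ and Markov's inequality finish the proof. ∎

## Appendix C. Frozen hidden units

In Appendices C–E, $L=\log\beta$, and $o(1)$ refers to $\beta\to\infty$ after $N\to\infty$. We assume that $\alpha$ is bounded below and is $O(L)$. Given a threshold $b\ge1$, call unit $\mu$ *free* if $|U^\mu|\le b$ and *frozen* otherwise.

### C.1. Prior volume

Set $c_k=(P+k+1)/2$ for $0\le k<P$, and $c_P=P$.

**Lemma 3.** *Typically, $\|W\|^2\le C\beta^2L$ and $\Gamma\le C(1+L/\alpha)$. Under these bounds, every column of $U$ has norm at most $\sqrt\beta L$, and the weights with exactly $k$ free units have prior probability at most*

$$\exp N\big[-c_kL+k\log b+C\log L\big].$$

*Proof.* Integrating over $\|W\|\le1$ gives $f_N\ge-CL$. The first two bounds then follow from $\ell\le C-\Gamma/2$ and the Gaussian tail of $\Pi$. Averaging Eq. (A.6) gives

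$$|U^\mu|\le\sqrt{2\Gamma}+(\mathbb E_H|h_\mu|)^{1/2}\le\sqrt{2\Gamma}+|Y^\mu|^{1/2}\le\sqrt\beta L.\tag{C.1}$$

It also gives $|Us|\le C\sqrt L$ for some $s\in\{\pm1\}^P$.

Fix $H$, $s$ and the set of free units. A column lies in a given ball of radius $r$ with prior probability at most $(er^2/\beta^2)^{N/2}e^{o(N)}$. The free columns lie in balls of radius $b$. If $k<P$, one frozen column lies in a ball of radius $C\sqrt L$ determined by the other columns, and the remaining $P-k-1$ lie in balls of radius $\sqrt\beta L$. Multiply these bounds. ∎

### C.2. Only free units improve the test likelihood

**Lemma 4.** *Suppose there are $k$ free units, and that $k=0$ or $\mathcal Q=I$. Then*

$$\mathcal L\le\min(k,P^*)D+C\Gamma/b^2+r(b)+o_N(1),$$

*where $r(b)\to0$ as $b\to\infty$.*

*Proof.* The function $\log q_h$ is Lipschitz in $U^T\sigma$, uniformly in $h$. The rows of $U$ tend to zero, so the central limit theorem allows us to replace $z$ in the second part of Eq. (A.5) by $X=O^TW^*\tau^*+g$, independent of $\sigma_H$.

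Since $q_h$ is a density relative to the standard Gaussian, Gibbs' inequality gives $\mathbb E\log q_h(X)\le\mathrm{KL}(X\|g)\le B^2/2$. The states $\sigma_H$ with $\gamma>b^2/8$ therefore contribute at most $C\Gamma/b^2$.

For the other states, Eq. (A.6) gives $|h_\mu|\ge|U^\mu|^2/4$ for every frozen $\mu$. Define $\check q_h$ by fixing $\tau_\mu=s_\mu$ for the frozen units in both sums of Eq. (A.4). The numerator factorizes over $\mu$ and the denominator decreases, so

$$\log q_h(z)\le\log\check q_h(z)+\sum_{\mu\text{ frozen}}\log\big(1+e^{-|U^\mu|^2/2+2|U^\mu||z|}\big).$$

The expectation of the sum tends to zero as $b\to\infty$, because $|X|\le B+|g|$.

The density $\check q_h$ is a mixture of unit Gaussians whose centers lie in an affine space $v+S$, with $v\perp S$ and $\dim S\le k$. It is thus the product of $e^{v\cdot z-|v|^2/2}$ and a density on $S$. Since $\mathbb EX=0$,

$$\mathbb E\log\check q_h(X)\le\mathrm{KL}(X_S\|g_S),$$

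where the subscript denotes projection onto $S$. This settles $k=0$.

For $\mathcal Q=I$, the law of $\tau^*$ tends to the uniform law. In the limit, $X_S=\beta^*T_1T_2\tau^*+g_S$, where $T_1$ is a contraction and $T_2$ has $j\le\min(k,P^*)$ orthonormal rows. Let $X'=\beta^*\tau^*+g'$ in $\mathbb R^{P^*}$. Its coordinates are i.i.d., each with divergence $D$ from $\mathcal N(0,1)$.

The channel $x\mapsto T_1x+(I-T_1T_1^T)^{1/2}g''$ preserves standard Gaussians and sends $T_2X'$ to $X_S$. Hence $\mathrm{KL}(X_S\|g_S)\le\mathrm{KL}(T_2X'\|g)$.

Zamir and Feder (1993) proved that the differential entropy of a linear image of independent variables is at least that obtained from independent Gaussians with the same entropies. So $T_2X'$ has entropy at least $j$ times that of $X_1'$. Its covariance is $(1+\beta^{*2})I$, and therefore $\mathrm{KL}(T_2X'\|g)\le jD$. ∎

### C.3. Constructing a hub

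Split $W=(W',W'')$ into $k$ and $n=P-k\ge2$ columns. Let $w$ be the first row of $W''$, and let $U',U''$ be $W',W''$ with the first row set to zero. Put

$$v=U''\mathbf 1,\qquad V=U''-v\mathbf 1^T/n.$$

Under $\Pi$, the variables $W',w,v,V$ are independent. Fix $\varepsilon\in(0,1)$, and set

$$y=\beta\sqrt{\frac{n-1}{2n}},\qquad t=(1-\varepsilon)\frac{ny}{n-1}.$$

Impose $w\in[y,y+1]^n$ and $\|V\|_{\rm op}^2\le t$. The matrix $V$ consists of $n-1$ independent Gaussian columns in a suitable basis. By Cramér's theorem, the two conditions have prior probability

$$\exp N\Big[\frac{n-1}2\log\frac t{\beta^2}+\frac{n-1}4+o(1)\Big].\tag{C.2}$$

Suppose that $\|W'\|,|v|\le C$. By symmetry in $\tau$,

$$Z\le\mathbb E_\tau\exp\big(w_1\cdot\tau+\tfrac12|U'\tau'+U''\tau''|^2\big).$$

If $\tau''$ has $j\ge1$ negative entries, then $|V\tau''|^2\le4tj(1-1/n)=4(1-\varepsilon)yj$. The exponent is then at most $w\cdot\mathbf 1-2\varepsilon yj+C\sqrt y$, so these terms are negligible compared with those having $\tau''=\mathbf 1$. In the numerator of Eq. (2), keep only $\tau''=\sigma_1\mathbf 1$. This gives

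$$\log p_W(\sigma)\ge\sum_{\mu\le k}\log\cosh(W^\mu\cdot\sigma)+\sigma_1v\cdot\sigma-\max_{\tau'}\Big[w_1'\cdot\tau'+\tfrac12|U'\tau'+v|^2\Big]-o(1).\tag{C.3}$$

## Appendix D. Proof of Theorem 2

**Delocalized weights.** Integrating Eq. (A.2) gives

$$\mathcal Z(\mathcal D_\delta)\le e^{CM}(1+\alpha\beta^2/2)^{-NP/2}.$$

The right side of Eq. (1) is at least $e^{\|W\|^2/2}$, so the same bound holds for the unrestricted quadratic model.

**Lower bound.** Use Appendix C.3 with $k=0$. Then $\ell\ge v\cdot u_0-|v|^2/2-o(1)$, where $u_0$ is $\hat{\mathbb E}[\sigma_1\sigma]$ without its first coordinate. As in Eq. (A.3), $|u_0|^2\to1/\alpha$. The entries of $v$ have prior variance $P\beta^2/N$. Integrating over $|v-u_0|\le2/\sqrt\alpha$ therefore gives

$$\exp N\big[\tfrac12-\tfrac12\log(P\alpha\beta^2)+o(1)\big].\tag{D.1}$$

Multiplying by Eq. (C.2) and letting $\varepsilon\to0$ proves $f_N\ge f_{\rm hub}-o(1)$.

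**All units are frozen.** Take $b=\beta^{1/5}$. For $P\ge2$ and $k\ge1$, we have $c_k-k/5>c_0$. Since $\ell\le C$, Lemma 3 and the lower bound show that typically $k=0$. Lemma 4 then proves (c).

Suppose that two linearly independent sign vectors $\tau$ satisfy $|U\tau|\le\beta^{1/6}$. Then two columns lie in balls of radius $\beta^{1/6}$ determined by the others. This has prior probability at most $\exp(-NL[P/2+2/3-o(1)])$, which is negligible. After changing the signs of the columns, we may therefore assume

$$|v|\le C\sqrt L\ \text{ for }v=U\mathbf 1,\qquad|U\tau|>\beta^{1/6}\ \text{ for }\tau\ne\pm\mathbf 1.$$

Call $\sigma_H$ *good* if $\gamma\le L^2$. All but a fraction $C/L$ of the states, and of the examples, are good. For a good state, Eq. (A.6) gives $s=\omega\mathbf 1$ with $\omega=\operatorname{sign}h_1$, and $|h_\mu|\ge\beta^{1/3}$ for all $\mu$. In particular, $\pi_h(-\omega\mathbf 1)\le e^{-\beta^{1/3}}$.

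**Removing exceptional examples.** By Eq. (A.5), $e^{M\ell}\le e^{o(N)}\prod_aq_{h^a}(z^a)$. Expand this product over hidden states $(\tau^a)_{a\le M}$. By (F1), each term is at most

$$\prod_a\pi_{h^a}(\tau^a)\,\exp\Big(CM-\tfrac14\sum_a|U\tau^a|^2\Big).$$

We may thus discard the terms with $\sum_a|U\tau^a|^2>KLM$, for a large constant $K$. We may also discard those in which more than $M/L$ good examples have $\tau^a=-\omega^a\mathbf 1$.

In each remaining term, the set $\mathcal E=\{a:\tau^a\ne\omega^a\mathbf 1\}$ satisfies

$$|\mathcal E|\le CM/L,\qquad\sum_{a\in\mathcal E}|U\tau^a|\le CM/\sqrt L.\tag{D.2}$$

Indeed, the examples with $\tau^a\ne\pm\mathbf 1$ number at most $KLM\beta^{-1/3}$ and contribute at most $KLM\beta^{-1/6}$ to the sum. The others number at most $CM/L$ and contribute $|v|$ each.

Bound the weights $\pi$ by one, and fix the label $(H,\omega(\cdot),\mathcal E,(\tau^a)_{a\in\mathcal E})$. There are $e^{No(1)}$ labels. The corresponding term is

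$$\exp\Big(v\cdot u-\frac{M-|\mathcal E|}2|v|^2\Big)\prod_{a\in\mathcal E}e^{\sigma^a\cdot U\tau^a-|U\tau^a|^2/2},\qquad u=\sum_{a\notin\mathcal E}\omega^a\sigma^a_{H^c}.$$

For a fixed label, all our constraints on $W$, including Eq. (D.2), are deterministic. Condition on the examples outside $\mathcal E$. By Eqs. (A.1) and (D.2), the product over $\mathcal E$ has expectation at most $e^{CM/\sqrt L}$. Apply Markov's inequality to the integral over $W$, with a union bound over labels. This removes the product at a cost $e^{No(1)}$.

By Eq. (A.3) and (F1), $|u|^2\le(1+o(1))MN$. Hence the Gaussian integral over $v$ is at most the expression in Eq. (D.1).

**The remaining volume.** Put $x_\mu=\mathbb E_H|h_\mu|$ and $y_\mu=|Y^\mu|$, so that $x_\mu\le y_\mu$. Since all units are frozen, Eq. (C.1) gives $|U^\mu|^2\le(1+o(1))x_\mu$. Thus $V=U-v\mathbf 1^T/P$ lies in a ball of squared radius $(1+o(1))\sum_\mu x_\mu$ in dimension $(P-1)(N-|H|)$.

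The variables $Y,v,V$ are independent under the prior, and $Y$ has dimension $o(N/\log N)$. The integral over $(Y,V)$ is therefore at most the exponential of $N$ times

$$\sup_{0\le x_\mu\le y_\mu}\Big[\frac{P-1}2\log\frac{e\sum_\mu x_\mu}{(P-1)\beta^2}-\frac{\sum_\mu y_\mu^2}{2\beta^2}\Big]+o(1).$$

The unique maximizer is $x_\mu=y_\mu=y_*:=\beta\sqrt{(P-1)/(2P)}$. Together with Eq. (D.1), this gives $f_N\le f_{\rm hub}+o(1)$ and proves (a).

**A single hub.** In the variables $x/\beta$ and $y/\beta$, the bracket depends on $\beta$ only through an additive constant. Repeating the upper bound away from its maximizer shows that typically $x_\mu,y_\mu=y_*+o(\beta)$. Hence $\operatorname{Var}|h_\mu|=o(\beta^2)$. The Cauchy–Schwarz and Khintchine inequalities then give

$$2\Big(y_\mu^4-\sum_j(Y_j^\mu)^4\Big)=\operatorname{Var}(h_\mu^2)\le C\beta^3\sqrt{\operatorname{Var}|h_\mu|}=o(\beta^4).$$

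So one entry $i_\mu$ carries a fraction $1-o(1)$ of $y_\mu^2$, and $s_\mu$ agrees with $\sigma_{i_\mu}$, up to a fixed sign, with probability $1-o(1)$. All the $s_\mu$ agree on good states, so all the $i_\mu$ coincide. Finally, $\|U\|^2=O(\beta)$. This proves (b). ∎

## Appendix E. Proof of Theorem 3

Let $k_*=\min(P,P^*)$ and $\Phi(k)=aD\min(k,P^*)-c_k$. Constants may now depend on $a$.

**Upper bounds.** By Lemma 3, we may assume $\Gamma\le C$. Lemma 2 then gives $\ell=\mathcal L+o(1)$. Fix a small $\varepsilon$ and choose a constant $b$ so large that Lemma 4 gives $\mathcal L\le\min(k,P^*)D+\varepsilon$. By Lemma 3, the weights with $k$ free units and $\mathcal L\le x$ contribute at most

$$\exp NL\big[ax-c_k+o(1)\big].\tag{E.1}$$

In particular, the weights with $k$ free units contribute at most $\exp NL[\Phi(k)+a\varepsilon+o(1)]$.

**Lower bounds.** For $k\in\{0,k_*\}$, take the first $k$ columns within distance $\varepsilon$ of the first $k$ teacher columns. If $P-k\ge2$, build a hub from the other columns as in Appendix C.3, with $|v|\le\varepsilon$. If $P-k=1$, give the last column norm at most $\varepsilon$. These sets have prior probability at least $\exp(-NL[c_k+o(1)])$.

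The law of large numbers and the central limit theorem give $\hat{\mathbb E}\log\cosh(W^{*\mu}\cdot\sigma)\to D+\beta^{*2}/2$. Also, $|\sum_{\mu\le k}W^{*\mu}\tau_\mu|^2\to k\beta^{*2}$. Hence $\ell\ge kD-C\varepsilon-o(1)$, by Eq. (C.3), or directly by Eq. (2) when $P-k\le1$. It follows that

$$f_N/L\ge\max\{\Phi(0),\Phi(k_*)\}-o(1).$$

**Comparison.** If $P>P^*$, then $\Phi(k)-\Phi(0)=k(aD-\frac12)$ for $k\le P^*$, and $\Phi$ is nonincreasing afterwards. If $P\le P^*$, the same identity holds for $k<P$, while $\Phi(P)-\Phi(0)=PaD-(P-1)/2$.

In both cases, $k=0$ is the unique maximizer for $a<a_{\rm crit}$. For $a>a_{\rm crit}$, the value $\Phi(k_*)$ is maximal and strictly exceeds $\Phi(k)$ for all $k<k_*$. Lemma 4 gives the claimed upper bounds on $\mathcal L$. Eq. (E.1) and the monotonicity of $c_k$ give the lower bounds.

**Restricted prior.** On $\mathcal D_\delta$, Eq. (A.2) typically confines $W$ to a ball of constant radius, whose prior probability is $\exp(-NL[P+o(1)])$. A small ball around $(W^{*1},\dots,W^{*k_*},0,\dots,0)$ lies in $\mathcal D_\delta$, has the same prior probability to this precision, and has $\ell\ge k_*D-C\varepsilon$. Lemmas 2 and 4 now give the result for every $a>0$. ∎

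## Appendix F. Proof of Theorem 4

Here constants do not depend on $\alpha$ or $P$, but may depend on $\beta$. We let $N$, $P$ and $\alpha$ tend to infinity in this order. Put $G=\sqrt\alpha\,(\hat{\mathbb E}\zeta\zeta^T-I)$, so that $\|G\|_{\rm op}\le C$ by (F1).

For independent, centered, uniformly bounded entries whose variances tend uniformly to one, the sample covariance obeys the Marchenko–Pastur law, and its largest eigenvalue is at most $(1+\alpha^{-1/2})^2+o_N(1)$ (Bai & Silverstein, 2010, Chapters 3 and 5). Apply this conditionally on the teacher's hidden states. We obtain $\lambda_{\max}(G)\le2+\alpha^{-1/2}+o_N(1)$. As $\alpha\to\infty$, the limiting spectral law of $G$ tends to the semicircle law $\rho$ on $[-2,2]$, for which

$$\int\log(2-x)\,d\rho=\tfrac12,\qquad\int\frac{d\rho}{2-x}=1.$$

The computation of $f_0$ parallels that of the spherical spin glass (Kosterlitz, Thouless, & Jones, 1976).

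### F.1. Upper bound without hubs

Let $\theta=P^{-1/2}\le1/2$ and $r_*=\max_\tau|W\tau|$. For $P\delta^2\le\theta$ and $W\in\mathcal D_\delta$, we have two bounds:

$$\log Z\ge(1-\theta)\|W\|^2/2,\qquad\log Z\ge r_*^2/4-P\log2.$$

Average them with weights $1-\theta$ and $\theta$. Also use $\sum_\mu|W^\mu\cdot m|\le Br_*$ and $Br_*-\theta r_*^2/4\le B^2/\theta$. This gives

$$\ell\le\sum_\mu\Big[\hat{\mathbb E}\log\cosh(W^\mu\cdot\zeta)-(1-2\theta)\frac{|W^\mu|^2}2\Big]+C\sqrt P.\tag{F.1}$$

Let $\psi(x)=x^2/2-\log\cosh x$ and $\lambda=2+\varepsilon\le3$. For a column $u$ with entries at most $\delta$ in absolute value, put $r=\sqrt\alpha|u|^2$. We claim that, for large $\alpha$ and small $\delta$,

$$\alpha\,\hat{\mathbb E}\psi(u\cdot\zeta)\ge\lambda r/2-\lambda^2/4-\varepsilon.\tag{F.2}$$

For $r\le1$, the right side is negative.

For $1\le r\le8$, the unit vector $e=u/|u|$ has entries at most $\delta\alpha^{1/4}$. By (F2) and the central limit theorem, $\hat{\mathbb E}\min((e\cdot\zeta)^4,K)$ is arbitrarily close to $3$ when $K$, $\alpha$ and $1/\delta$ are successively large. Since $\psi$ increases with $|x|$ and $\psi(x)\sim x^4/12$ at zero, the left side of Eq. (F.2) is at least $r^2/4-\varepsilon$. This suffices.

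For $r>8$, use that $\psi(x)/x^2$ increases with $|x|$. Comparison with $r=8$ bounds the left side below by $r(16-\varepsilon)/8\ge\lambda r/2$. This proves the claim.

By Eq. (F.2), $\alpha$ times each summand in Eq. (F.1) is at most

$$\frac{\sqrt\alpha}2\,u^T(G-\lambda+2\theta\sqrt\alpha)u+\frac{\lambda^2}4+\varepsilon.$$

For large $\alpha$ and $P$, this quadratic form is negative definite. The integral over each column is at most

$$e^{N(\lambda^2/4+\varepsilon)}(\beta^2\sqrt\alpha)^{-N/2}\det(\lambda-2\theta\sqrt\alpha-G)^{-1/2}\le e^{N(f_0+C\varepsilon)}.$$

The remainder in Eq. (F.1) contributes $C\alpha\sqrt P=o(P)$ to the free entropy.

### F.2. Lower bound with a hub

We use the Gibbs variational principle $\log\mathcal Z\ge M\mathbb E_\nu\ell-\mathrm{KL}(\nu\|\Pi)$, with a trial law $\nu$ that depends on the data. Let $y$ attain $\Delta(\beta)$, and set $t=\tanh y$ and $\kappa=1-t^2$. Define $G$ using coordinates $2,\dots,N$ only. Fix a polynomial $\varphi$ that is positive on an interval containing the spectrum of $G$ for all large $\alpha$.

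Under $\nu$, the first row is uniform on $[y,y+1/N]^P$. The other rows form $U=U_0J$, where $U_0$ has i.i.d. centered Gaussian columns with covariance $\Sigma$, and

$$\Sigma=\frac{\varphi(G)}{\kappa\sqrt\alpha\,N},\qquad J=I-\Big(1-\frac1P\Big)\frac{\mathbf 1\mathbf 1^T}P.$$

Put $b^2=\operatorname{tr}\Sigma=O(\alpha^{-1/2})$. Since $J$ is a contraction with determinant $1/P$, the Gaussian divergence formula gives

$$-\frac{\mathrm{KL}(\nu\|\Pi)}{NP}\ge\frac12+\frac12\int\log\varphi\,d\rho-\frac14\log(\alpha\beta^4)+\Delta(\beta)-o(1).\tag{F.3}$$

Here we used $-\frac12\log\kappa=\log\cosh y$.

As $N\to\infty$, $U^TU-b^2J^2\to0$ in $L^1(\nu)$. With $\bar\tau=P^{-1}\sum_\mu\tau_\mu$, we have

$$\tau^TJ^2\tau\le P(1-\bar\tau^2)+1\le P(1+t^2-2t\bar\tau)+1.$$

Inserting this in $Z\le\mathbb E_\tau e^{w_1\cdot\tau+|U\tau|^2/2}$ gives, up to errors that vanish as $N,P\to\infty$,

$$\frac{\mathbb E_\nu\log Z}P\le\frac{b^2}2(1+t^2)+\log\cosh(y-tb^2)=\log\cosh y+\frac{\kappa b^2}2+\frac{\kappa t^2b^4}2+O(b^6).\tag{F.4}$$

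Under $\nu$, $U^\mu\cdot\sigma^a$ is a centered Gaussian with variance $b_a^2(1+O(1/P))$, where $b_a^2=\sigma^{aT}\Sigma\sigma^a=O(\alpha^{-1/2})$. Up to the same kind of errors, Taylor's formula gives

$$\mathbb E_\nu\log\cosh(W^\mu\cdot\sigma^a)=\log\cosh y+\frac{\kappa b_a^2}2+\frac{\kappa(4t^2-2\kappa)b_a^4}8+O(\alpha^{-3/2}).\tag{F.5}$$

Replacing $\sigma^a$ by $\zeta^a$ changes $b_a^2$ by $o_N(1)$. Therefore

$$\hat{\mathbb E}b_a^2=b^2+\frac{\operatorname{tr}G\varphi(G)}{\kappa\alpha N}+o_N(1).$$

Deleting example $a$ changes $G$, and hence $\varphi(G)$, by $O(\alpha^{-1/2})$ in operator norm. It also makes the matrix conditionally independent of $\zeta^a$. Chebyshev's inequality then gives $b_a^2=b^2+O(1/\alpha)$ for all but $o(N)$ examples. Thus $\hat{\mathbb E}b_a^4=b^4+O(\alpha^{-3/2})$.

When we subtract Eq. (F.4) from the average of Eq. (F.5), the quartic terms combine to $-\kappa^2b^4/4$. Hence

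$$\frac\alpha P\,\mathbb E_\nu\ell\ge\frac12\int x\varphi\,d\rho-\frac14\Big(\int\varphi\,d\rho\Big)^2-o(1).\tag{F.6}$$

Finally, let $\varphi$ approximate, on $[-2,2]$, the sum of $(2+\eta-x)^{-1}$ and a nonnegative continuous bump of $\rho$-integral one supported in $[2-\eta,2]$. As $\eta\to0$,

$$\int\varphi\,d\rho\to2,\qquad\int x\varphi\,d\rho\to3,\qquad\liminf\int\log\varphi\,d\rho\ge-\tfrac12.$$

Since $\frac12-\frac14+\frac32-1=\frac34$, Eqs. (F.3) and (F.6) prove the lower bound. ∎

## Appendix G. Proof of Theorem 5

Write $n=P^*$ and $\theta=\beta^*$.

**Gaussian limit.** By Eq. (A.2), only bounded $W\in\mathcal D_\delta$ matter. For these, the central limit theorem and Eq. (1) allow us to replace the uniform measure on the cube by the standard Gaussian measure, with an error in $\mathcal L$ that vanishes as $N\to\infty$ and $\delta\to0$.

In the Gaussian model, an RBM generates $x=W\tau+g$, where $\tau$ has weights proportional to $e^{|W\tau|^2/2}$. Its test log-likelihood is continuous in $W^*$, uniformly over bounded $W$. It therefore suffices to find a gap at $c=1$, where the teacher has density $p^*\propto\cosh^n(\theta\,e\cdot x)$ for a unit vector $e$.

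The Cauchy–Schwarz inequality and $\int(\sqrt{p^*}-\sqrt p)^2\le\mathrm{KL}(p^*\|p)$ give

$$|\mathbb E_{p^*}F-\mathbb E_pF|^2\le2\,\mathrm{KL}(p^*\|p)\,\big(\mathbb E_{p^*}F^2+\mathbb E_pF^2\big).\tag{G.1}$$

**A student with a hub.** Let $W_0$ have first row $(y,-y)$ and both columns equal to $be$ elsewhere. Its density does not depend on $\sigma_1$. With $u=e\cdot x$, its Gaussian limit is

$$p\propto1+\lambda(\cosh(2bu)-1),\qquad\lambda^{-1}=1+\cosh2y.$$

Choose $\cosh2y=2-2/n$ and $4\lambda b^2=n\theta^2$. Up to constants, $\log p$ and $\log p^*$ then both equal

$$n\theta^2u^2/2-n\theta^4u^4/12+O(\theta^6u^6),$$

uniformly in $u$. Apply Eq. (G.1) to the difference of the remainders. The symmetrized divergence $J=\int(p^*-p)\log(p^*/p)$ satisfies $J\le C\theta^6\sqrt J$. Hence $\mathrm{KL}(p^*\|p)\le C\theta^{12}$.

**Students without a hub.** Suppose that a bounded two-unit student in the Gaussian model has $\mathrm{KL}(p^*\|p_W)\le\theta^9$. Apply Eq. (G.1) to $|x|^2$ on the span of $e,W^1,W^2$. With $S=W^1\cdot W^2$, this gives

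$$\|W\|^2+2S\tanh S=\mathbb E|W\tau|^2=O(\theta^2).$$

So the law of $\tau$ is uniform up to a factor $1+O(\theta^2)$. The variable $\Theta=e\cdot W\tau$ is a linear combination of two signs, and therefore

$$\mathbb E\Theta^4\le(2+O(\theta^2))(\mathbb E\Theta^2)^2.$$

The moment $\mathbb E\Theta^j$ is the expectation of the $j$-th Hermite polynomial of $e\cdot x$. By Eq. (G.1), the second and fourth moments agree with those of the teacher up to $O(\theta^{9/2})$. The latter are $n\theta^2(1+O(\theta^2))$ and $(3n^2-2n)\theta^4(1+O(\theta^2))$.

It follows that $3-2/n\le2+O(\sqrt\theta)$, which is false for $n\ge3$ and small $\theta$. Thus, for $c$ near one, suitable $\delta,\eta>0$ and large $N$,

$$\mathcal L(W_0)\ge\sup_{\mathcal D_\delta}\mathcal L+5\eta.$$

**The posterior.** On bounded sets, $\mathcal L$ is Lipschitz uniformly in $N$. A small fixed ball around $W_0$ has prior probability at least $e^{-C_\beta N}$, with $C_\beta$ independent of $\alpha$. For large $\alpha$, Lemma 2 therefore gives $\mathcal Z\ge e^{M(\mathcal L(W_0)-2\eta)}$.

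Hence typically $\ell(W)\ge\mathcal L(W_0)-3\eta$. Lemma 1 then bounds $\Gamma$, and Lemma 2 gives $\mathcal L(W)\ge\mathcal L(W_0)-4\eta$. This is the first assertion. For the second, Eq. (A.2) and Lemma 2 give $\sup_{\mathcal D_\delta}\ell\le\sup_{\mathcal D_\delta}\mathcal L+\eta$, while $\ell(W_0)\ge\mathcal L(W_0)-\eta$. ∎

## References

Augeri, F., Guionnet, A., & Husson, J. (2021). Large deviations for the largest eigenvalue of sub-Gaussian matrices. *Communications in Mathematical Physics*, 383.

Bai, Z., & Silverstein, J. W. (2010). *Spectral analysis of large dimensional random matrices* (2nd ed.). Springer.

Barra, A., Genovese, G., Sollich, P., & Tantari, D. (2017). Phase transitions in restricted Boltzmann machines with generic priors. *Physical Review E*, 96, 042156.

Bartlett, M. S. (1957). A comment on D. V. Lindley's statistical paradox. *Biometrika*, 44.

Harsh, M., Tubiana, J., Cocco, S., & Monasson, R. (2020). 'Place-cell' emergence and learning of invariant data with restricted Boltzmann machines. *Journal of Physics A*, 53, 174002.

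Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14.

Hou, T., Wong, K. Y. M., & Huang, H. (2019). Minimal model of permutation symmetry in unsupervised learning. *Journal of Physics A*, 52. arXiv:1904.13052.

Huang, H. (2017). Statistical mechanics of unsupervised feature learning in a restricted Boltzmann machine with binary synapses. *Journal of Statistical Mechanics*. arXiv:1612.01717.

Kosterlitz, J. M., Thouless, D. J., & Jones, R. C. (1976). Spherical model of a spin-glass. *Physical Review Letters*, 36, 1217.

Lindley, D. V. (1957). A statistical paradox. *Biometrika*, 44.

Smolensky, P. (1986). Information processing in dynamical systems: Foundations of harmony theory. In *Parallel distributed processing*, Vol. 1. MIT Press.

Thériault, R., Tosello, F., & Tantari, D. (2025). Modeling structured data learning with Restricted Boltzmann machines in the teacher–student setting. *Neural Networks*. arXiv:2410.16150.

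Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge University Press.

Xu, Y., Krzakala, F., & Zdeborová, L. (2025). Learning with restricted Boltzmann machines: Asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.

Zamir, R., & Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Transactions on Information Theory*, 39.
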